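# TWO HYPERGRADIENTS: VALUE GAPS VERSUS IMPLICIT DIFFERENTIATION ON HIGH-DIMENSIONAL GAUSSIAN LANDSCAPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel theory treats the implicit hypergradient as ground truth and a finite validation tilt as a source of bias. We show that high dimension can reverse these roles. We reweight a fixed number of independent isotropic Gaussian training losses on a sphere in $\mathbb R^N$. They share a covariance profile $\xi$ with positive, rapidly decaying coefficients, and the validation loss is jointly Gaussian and isotropic with them. The training minimizer is almost surely unique and nondegenerate, and the hyper-objective converges to an explicit smooth function $\Phi$ as $N\to\infty$.

With exact solves, the value-gap ("ghost") hypergradient converges to $\nabla\Phi$ for tilts $N^{-1/2}\ll\tau\ll1$. For $\tau\ll N^{-1/2}$ it converges to the gradient of a second explicit function, and so does the exact implicit hypergradient. The two limits agree for every validation loss if and only if $\xi''(1)\le\xi'(1)$. Otherwise they are exact opposites for a suitable quadratic validation loss, and descent with exact hypergradients can reach the worst weights. We also prove weaker separations for non-optimal solvers that obey a law of large numbers, and for dependent sources when the validation loss is a combination of them.

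## 1 INTRODUCTION

Validation-driven reweighting trains a model on a weighted sum of losses and adjusts the weights to lower a validation loss. The outer loop has two standard oracles. Implicit differentiation follows the training minimizer through an inverse Hessian (Lorraine et al., 2020). A value-gap oracle retrains with $\tau$ times the validation loss added, and reports the change in each training loss divided by $\tau$ (Scellier & Bengio, 2017; Kwon et al., 2024). Anonymous (2027) calls this quotient the *ghost hypergradient* and argues that it is the better primitive when training has many minimizers.

That argument rests on exact ties, which a generic perturbation removes. At a unique nondegenerate minimizer, the ghost hypergradient tends to the implicit one as $\tau\downarrow0$, and the only apparent reason to keep $\tau$ positive is solve error. Two questions remain. Does a value gap contain information that implicit differentiation misses on a generic nonconvex problem? If so, how large must the tilt be?

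We answer both for isotropic Gaussian losses on a high-dimensional sphere, the standard solvable model of a nonconvex landscape. Let $d_\tau$ be the ghost hypergradient with exact solves, and let $d_0$ be the exact implicit hypergradient. For independent sources with a common profile (Assumption 1), the hyper-objective has a smooth limit $\Phi$, and

$$
d_\tau\ \longrightarrow\ \begin{cases}\nabla\Phi, & N^{-1/2}\ll\tau\ll1,\\ \nabla\Phi^{\rm loc}, & 0\le\tau\ll N^{-1/2}.\end{cases}\tag{1}
$$

We compute both functions. Informally, a change of weights moves the minimizer within its valley and also changes which valley is lowest. Each switch has a negligible effect on the normalized validation loss, but the switches add up to a term of order one. A derivative sees none of them.

The main difficulty is the second line of (1). Our assumptions allow the spectrum of the training Hessian to reach zero in the limit, so we cannot bound its inverse. We work with values instead. Near the minimizer, every independent perturbation is dominated by a suitably scaled perturbation of high degree. For that perturbation, valley switches contribute almost nothing to the optimal value.

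**Contributions.** First, we prove (1) under Assumption 1, with no damping and no spectral gap. Second, we determine exactly when the two limits agree, and show that otherwise they can be opposite. Third, we show that value gaps remain consistent for non-optimal solvers that obey a law of large numbers, while no such solver that returns local minima repairs damped implicit differentiation when $\xi''(1)>\xi'(1)$. Fourth, we bound the bias of damped implicit differentiation from below for dependent sources whose combination is the validation loss.

## 2 RELATED WORK

**Hypergradients and value gaps.** In fixed dimension, penalty gradients approximate the hypergradient under error bounds and regularity conditions (Kwon et al., 2024), and almost everywhere for definable families (Schechtman, 2024). Masiha et al. (2026) justify a pseudoinverse formula on solution manifolds. Yang et al. (2026) prove Clarke stationarity of a randomized penalty method for locally Lipschitz hyper-objectives. These works aim at derivatives of the finite-dimensional hyper-objective. We show that those derivatives can misrepresent its variation over every fixed scale.

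**Derivatives that miss jumps.** Pathwise derivatives are known to omit discontinuities. Examples include degrees of freedom after model search (Tibshirani, 2015) and differentiable simulation (Suh et al., 2022). Bae et al. (2022) document the gap between influence functions and retraining. Here the omitted term has a deterministic limit on a single smooth landscape, and we find when it vanishes and which tilts recover it.

**Spin glasses.** Our losses are spherical mixed $p$-spin Hamiltonians. The distinction between response within a state and equilibrium response comes from replica theory (Mézard et al., 1987). The prediction of jumps on the scale $N^{-1/2}$ is also due to physicists (Yoshino & Rizzo, 2008; Le Doussal et al., 2012). Perturbations at this scale were studied rigorously for pure models, whose lowest valleys are isolated and nondegenerate (Subag, 2017; Subag & Zeitouni, 2017). We use the ground-state formula of Chen & Sen (2017) and Jagannath & Tobasco (2017), and the uniform semicircle law used by Subag (2021). Sellke (2025) describes the Hessian spectrum at near ground states and shows when it reaches zero. A limiting spectrum does not determine the undamped response in that case. To our knowledge, the second line of (1) is the first rigorous determination of this response with no restriction on the type of replica symmetry breaking.

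## 3 PROBLEM AND LIMITING HYPER-OBJECTIVE

Let $\mathbb S=\{w\in\mathbb R^N:\|w\|^2=N\}$, and write $q=\langle w,w'\rangle/N$. A *pure field* of degree $p$ is

$$
X_p(w)=N^{(1-p)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}w_{i_1}\cdots w_{i_p},
$$

with independent standard Gaussian coefficients. A *field* is a sum $\sum_{p\ge1}\sum_{j=0}^Jc_{j,p}X_{j,p}$ of independent pure fields, with deterministic coefficients satisfying $\limsup_p|c_{j,p}|^{1/p}\le1/2$. Its covariance is $N\eta(q)$, where $\eta(q)=\sum_{j,p}c_{j,p}^2q^p$ is its *profile*. A profile is *full* if every degree $p\ge1$ has a positive coefficient.

**Definition 1 (Reweighting problem).** Given fields $\mathcal L=(\mathcal L_1,\dots,\mathcal L_m)$ and $\mathcal L_{\rm val}$, and weights $\lambda\ne0$, set

$$
H_\lambda=\sum_{i=1}^m\lambda_i\mathcal L_i,\qquad \Phi_N(\lambda)=\frac1N\min\{\mathcal L_{\rm val}(w):w\in\arg\min_{\mathbb S}H_\lambda\}.
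$$

The number of sources $m\ge2$ and all coefficients are fixed as $N\to\infty$. Random limits are in probability unless stated otherwise.

**Assumption 1 (Independent sources with a full profile).** For some $\gamma_p>0$,

$$
\mathcal L_i=\sum_{p\ge1}\gamma_pX_{i,p}\quad(1\le i\le m),\qquad \mathcal L_{\rm val}=\sum_{p\ge1}\sum_{i=0}^mc_{i,p}X_{i,p}.
$$

Write $\xi(q)=\sum_p\gamma_p^2q^p$, $c_p=(c_{1,p},\dots,c_{m,p})$ and $\rho(q)=\sum_p\gamma_pc_pq^p$. Then $N\rho_i(q)$ is the covariance between source $i$ and the validation loss. Up to an additive random constant, the squared-exponential kernel $N\exp(-\|w-w'\|^2/(2\ell^2N))$ defines a field with a full profile.

**The ground-state formula.** We use the following theorem (Chen & Sen, 2017, Theorem 1; see also Jagannath & Tobasco, 2017). If $H$ has profile $\xi\ne0$, then $-\frac1N\min H$ converges to

$$
\mathcal E(\xi)=\min_{\chi,\zeta}\ \frac12\left\{\chi\,\xi'(1)+\int_0^1\xi'(q)\zeta(q)\,dq+\int_0^1\frac{dq}{\chi+\int_q^1\zeta}\right\}.\tag{2}
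$$

The minimum is over numbers $\chi>0$ and nonnegative, nondecreasing, right-continuous, integrable functions $\zeta$ on $[0,1)$. It is attained at a unique pair. The cited theorem has a deterministic external field, and our linear term reduces to it by conditioning and rotation.

From now on, $(\chi,\zeta)$ is the minimizer for $\xi$. Define

$$
\theta^{\rm loc}=\chi\rho'(1),\qquad \theta=\chi\rho'(1)+\int_0^1\rho'(q)\zeta(q)\,dq,\tag{3}
$$

$$
\Phi^{\rm loc}(\lambda)=-\frac{\langle\lambda,\theta^{\rm loc}\rangle}{\|\lambda\|},\qquad \Phi(\lambda)=-\frac{\langle\lambda,\theta\rangle}{\|\lambda\|}.\tag{4}
$$

**Proposition 1 (Limiting hyper-objective).** *Under Assumption 1, for each $\lambda\neq0$, $H_\lambda$ almost surely has a unique minimizer, with positive definite Riemannian Hessian. Moreover, $\Phi_N\to\Phi$ uniformly on compact subsets of $\mathbb R^m\setminus\{0\}$.*

## 4 HYPERGRADIENT ORACLES AND ALGORITHM

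Let $w_\tau$ minimize $H_\lambda+\tau\mathcal L_{\rm val}$, and let $M$ be the Riemannian Hessian of $H_\lambda$ at $w_0$. Gradients of losses are Riemannian and are evaluated at $w_0$. The ghost hypergradient, and the implicit hypergradient with damping $\mu\ge0$, are

$$
d_\tau(\lambda)=\frac{\mathcal L(w_\tau)-\mathcal L(w_0)}{N\tau},\qquad [h_\mu(\lambda)]_i=-\frac1N\nabla\mathcal L_i^\top(M+\mu I)^{-1}\nabla\mathcal L_{\rm val}.
$$

Set $d_0=h_0$. At fixed $N$ and $\lambda$, Proposition 1 and the implicit function theorem give

$$
d_0(\lambda)=\nabla\Phi_N(\lambda)=\lim_{\tau\downarrow0}d_\tau(\lambda)\qquad\text{almost surely.}\tag{5}
$$

We use the outer loop of Anonymous (2027), in which both solves share a random outer point. Let $\mathbb B$ be the unit ball of $\mathbb R^m$.

> **Algorithm 1.** Input: a compact convex set $\Lambda$, a radius $\delta>0$ with $0\notin\Lambda+\delta\mathbb B$, a start $\lambda^0\in\Lambda$, a step $\alpha>0$ and a tilt $\tau\ge0$.
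>
> For $t=0,\dots,T-1$, draw $z_t$ uniformly from $\mathbb B$ and set $\lambda^{t+1}=\Pi_\Lambda\big(\lambda^t-\alpha\,d_\tau(\lambda^t+\delta z_t)\big)$.

## 5 MAIN THEORY

**Theorem 1 (Two limits).** *Under Assumption 1, fix $\lambda\ne0$ and let $0\le\tau_N\to0$.*

*(a) If $\tau_N\sqrt N\to\infty$, then $d_{\tau_N}(\lambda)\to\nabla\Phi(\lambda)$.*

*(b) If $\tau_N\sqrt N\to0$, then $d_{\tau_N}(\lambda)\to\nabla\Phi^{\rm loc}(\lambda)$. In particular, $\nabla\Phi_N(\lambda)\to\nabla\Phi^{\rm loc}(\lambda)$.*

*(c) If $\tau_N>0$ for all $N$, then $\mathbb E\,d_{\tau_N}(\lambda)\to\nabla\Phi(\lambda)$.*

Implicit differentiation scores source $i$ by $\rho_i'(1)$, the covariance of its gradient with the validation gradient at one point. The true score in (3) also depends on covariances between distant points. Parts (b) and (c) show that, below the threshold, this information is carried by events of vanishing probability.

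**Corollary 1 (When implicit differentiation is consistent).** *Under Assumption 1:*

*(a) If $\xi''(1)\le\xi'(1)$, then $\Phi^{\rm loc}=\Phi$ for every validation loss.*

*(b) If $\xi''(1)>\xi'(1)$, every pair $(\theta,\theta^{\rm loc})\in\mathbb R^m\times\mathbb R^m$ is realized by a validation loss of degree at most two. In particular, one can have $\Phi^{\rm loc}=-\Phi\not\equiv0$.*

This is also the threshold at which the expected number of critical points becomes exponential in $N$ (Fyodorov, 2015; Belius et al., 2022).

**Corollary 2 (Trajectories).** *Under Assumption 1, fix $T$ and all inputs of Algorithm 1 except the tilt. In regime (a) of Theorem 1, the iterates converge to those obtained by replacing $d_\tau$ with $\nabla\Phi$ and keeping the same $z_t$. In regime (b), the same holds with $\nabla\Phi^{\rm loc}$.*

Exact global solves are an idealization. A *solver* $\mathsf A$ is a measurable map from an objective and an independent seed to a point of $\mathbb S$. Say that fields $H^N=\sum_p\gamma_p^NX_p$ *approach* $\xi$ if $0\le\gamma_p^N\to\gamma_p$ for each $p$, and the sequence $\sup_N\gamma_p^N$ obeys the decay condition of Section 3.

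**Definition 2 (Regular solver).** A solver is regular if there are numbers $e_p$ such that $X_p(\mathsf A(H^N))/N\to-e_p$ for every $p$ whenever $H^N$ approaches $\xi$.

This is a law of large numbers and requires no optimality. The exact solver is regular (Lemma 2). Let $P$ be the orthogonal projection onto $\lambda^\perp$.

**Theorem 2 (Other solvers).** *Under Assumption 1, let $\|\lambda\|=1$, let $\mathsf A$ be regular, and define the oracles using $w_\tau=\mathsf A(H_\lambda+\tau\mathcal L_{\rm val})$. Put $\Phi^{\mathsf A}(\lambda)=-\langle\lambda,\sum_pe_pc_p\rangle/\|\lambda\|$.*

*(a) We have $\mathcal L_{\rm val}(w_0)/N\to\Phi^{\mathsf A}(\lambda)$. If $N^{-1/2}\ll\tau_N\ll1$, then $Pd_{\tau_N}\to\nabla\Phi^{\mathsf A}(\lambda)$.*

*(b) Let $A$ be a matrix on the tangent space at $w_0$, determined by $H_\lambda$ and the seed, with $\|A\|$ bounded in probability. Then*

$$
\frac1NP\big(\nabla\mathcal L_i^\top A\nabla\mathcal L_{\rm val}\big)_{i\le m}-\frac{\operatorname{tr}A}N\,P\rho'(1)\to0 .
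$$

*(c) Suppose $\mathsf A$ returns local minima and $c_p=p\gamma_pa$ for some $a\in\mathbb R^m$. Then*

$$
\lim_{\mu\downarrow0}\lim_{N\to\infty}h_\mu=\kappa\nabla\Phi^{\mathsf A}(\lambda),\qquad 0<\kappa\le\frac{\xi'(1)+\xi''(1)}{2\xi''(1)}.
$$

By (b), fixed damping and fixed-length Neumann approximations only rescale the local direction. By (c), the inconsistency for $\xi''(1)>\xi'(1)$ is not caused by global optimization. In (a), the tilted run sees only its own objective and seed, so it is not warm-started from $w_0$.

Finally, we allow sources that share structure and have different profiles.

**Theorem 3 (Dependent sources).** *Let $\mathcal L_1,\dots,\mathcal L_m$ be arbitrary fields built from a common family of pure fields, and let $\mathcal L_{\rm val}=\sum_ia_i\mathcal L_i$. Suppose $H_\lambda$ has a full profile $\xi_\lambda$ for all $\lambda$ in an open set $U$. Let $\zeta_\lambda$ be given by (2), and let $\eta_\lambda$ be the profile of $\mathcal L_{\rm val}-\mathbb E[\mathcal L_{\rm val}\mid\text{pure components of }H_\lambda]$.*

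*Then $\Phi_N$ converges locally uniformly on $U$ to a deterministic function $\Phi$. For almost every $\lambda\in U$ and every $\mu>0$, with exact solves,*

$$
\lim_{\tau\downarrow0}\lim_{N\to\infty}d_\tau=\nabla\Phi(\lambda),\qquad \langle a,h_\mu-\nabla\Phi(\lambda)\rangle\ge\int_0^1\eta_\lambda'(q)\zeta_\lambda(q)\,dq-o_P(1).
$$

*The integral is positive whenever $\eta_\lambda\ne0$ and $\xi_\lambda''(1)>\xi_\lambda'(1)$.*

## 6 AN EXACT TWO-SOURCE DIAGNOSTIC

Take two independent squared-exponential sources. Their profile satisfies $\xi''(1)/\xi'(1)=\ell^{-2}$. Implicit differentiation is therefore consistent for all validation losses exactly when $\ell\ge1$, that is, when the correlation length is at least the radius of the sphere.

Let $\ell<1$, and use Corollary 1 to choose $\theta=(1,-1)=-\theta^{\rm loc}$. On the simplex $\Lambda$, the function $\Phi$ has its minimum $-1$ at $(1,0)$ and its maximum $1$ at $(0,1)$. Also,

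$$
\langle\theta,\nabla\Phi(\lambda)\rangle=-(\lambda_1+\lambda_2)^2/\|\lambda\|^3,
$$

which is bounded above by a negative constant on $\Lambda+\frac12\mathbb B$. Take $\delta=\frac12$. Since $\theta$ is parallel to $\Lambda$, each limiting iteration reaches an endpoint in a bounded number of steps and stays there.

For any start, any step size and every sufficiently large fixed $T$, Proposition 1 and Corollary 2 give the following limits.

| Oracle | Limit of $\lambda^T$ | Limit of $\Phi_N(\lambda^T)$ |
|---|---|---|
| Ghost, $N^{-1/2}\ll\tau\ll1$ | $(1,0)$ | $-1$ (global minimum) |
| Ghost, $\tau\ll N^{-1/2}$ | $(0,1)$ | $+1$ (global maximum) |
| Exact gradient $\nabla\Phi_N$ | $(0,1)$ | $+1$ (global maximum) |

## 7 CONCLUSION AND LIMITATIONS

On rugged Gaussian landscapes, a finite tilt detects competition between valleys that the exact hypergradient omits. This gives a lower limit on useful tilts even when solves are exact and minimizers are unique.

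The results concern isotropic Gaussian losses, full profiles and a fixed number of sources. We prove nothing about neural networks. We give no convergence rates and do not determine the limit law when $\tau$ is of order $N^{-1/2}$. Theorem 1 uses global solves, and we verify regularity only for the exact solver. For dependent sources we obtain an inequality for the damped hypergradient, but neither its exact limit nor the tilt threshold.

## A PROOFS FOR THE MAIN THEORY

### A.1 Notation and standard tools

By combining pure fields of equal degree, any field can be written as $\sum_p\gamma_pX_p$ with $\gamma_p\ge0$. Every profile satisfies

$$
\eta(1)-\eta(q)\le\eta'(1)(1-q),\qquad -1\le q\le1.\tag{6}
$$

We use the following facts. The first two also hold along sequences approaching $\xi$.

**(S1) Derivative bounds.** A net argument bounds the injective norm of a standard Gaussian $p$-tensor by $Cp\sqrt N$ in $L^2$. Hence the Euclidean derivatives of a pure field satisfy

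$$
\sup_{\|w\|^2\le N}\|D^jX_p(w)\|\le p^{j+1}\Gamma_pN^{1-j/2},\qquad \mathbb E\Gamma_p^2\le C,\quad j\ge0.
$$

Summing over $p$, every field is smooth on $\mathbb S$, and its $j$th derivative along unit-speed geodesics is uniformly $O_P(N^{1-j/2})$. These bounds also justify passing to limits term by term in the sums over $p$ below.

**(S2) Semicircle law.** The Riemannian Hessian of $\sum_p\gamma_pX_p$ at $w$ is $W(w)+r(w)I$. Here $W(w)$ is the Euclidean Hessian restricted to the tangent space, and

$$
r(w)=-\frac1N\sum_pp\gamma_pX_p(w).
$$

Uniformly in $w$, the spectral distribution of $W(w)$ converges to the semicircle law of variance $\xi''(1)$. Indeed, at fixed $w$ it is a scaled GOE matrix, so its Lipschitz spectral averages deviate by $\epsilon$ with probability at most $2e^{-c\epsilon^2N^2}$. A net of size $e^{O(N)}$ and (S1) give uniformity.

For $z\ge2\sqrt{\xi''(1)}$, let $s(z)$ be the mean of $1/(z+x)$ under this law. The function $s$ is continuous and decreasing, and it is characterized by

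$$
z=1/s(z)+\xi''(1)s(z),\qquad 0<s(z)\le\xi''(1)^{-1/2}.\tag{7}
$$

**(S3) Convexity.** Suppose random convex functions converge pointwise in probability on an open set to a finite deterministic function. Then they converge locally uniformly. Their subgradients converge at each point where the limit is differentiable.

**(S4) Quadratic forms.** Let fields $K,K'$ have cross-covariance $N\eta(q)$ and be independent of $(w,A,y)$. Suppose $\|A\|=O_P(1)$ and $\|y\|=O_P(\sqrt N)$. Then, at $w$,

$$
\tfrac1N\nabla K^\top A\nabla K'=\eta'(1)\tfrac1N\operatorname{tr}A+o_P(1),\qquad \tfrac1N\nabla K^\top Ay=o_P(1).
$$

Conditionally, the coordinates of the two gradients form independent Gaussian pairs with cross-covariance $\eta'(1)$. Both expressions therefore have conditional variance $O_P(1/N)$.

**(S5) Sudakov–Fernique with drift** (Vitale, 2000). Let $K,K'$ be continuous centered Gaussian processes on a compact set. If the increment variances of $K$ are at most those of $K'$, then $\mathbb E\max(f+K)\le\mathbb E\max(f+K')$ for every continuous deterministic $f$.

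**(S6) Brascamp–Lieb** (1976). If a probability measure has a log-concave density with respect to a finite-dimensional standard Gaussian, every linear functional has variance at most its Gaussian variance.

### A.2 The variational minimizer

Define

$$
\mathcal T(\eta)=\chi\eta'(1)+\int_0^1\eta'\zeta,\qquad T_p=\mathcal T(q^p),\qquad r_*=\sum_pp\gamma_p^2T_p=\mathcal T(q\xi').
$$

Dominated convergence gives the fact that drives the proof:

$$
\frac{T_p}p=\chi+\int_0^1q^{p-1}\zeta(q)\,dq\ \longrightarrow\ \chi\qquad(p\to\infty).\tag{8}
$$

The next lemma is known (Chen & Sen, 2017; Sellke, 2025). We include a proof in our notation.

**Lemma 1.** *We have $s(r_*)=\chi$. Moreover, $\zeta\equiv0$ if and only if $\xi''(1)\le\xi'(1)$.*

*Proof.* Write $\zeta(q)=\nu([0,q])$, and set

$$
\phi(q)=\chi+\int_q^1\zeta=\chi+\int(1-\max(q,u))\,\nu(du).
$$

Integration by parts gives $\mathcal T(\eta)=\eta'(0)\phi(0)+\int\eta''\phi$. So twice the functional in (2) is $\xi'(0)\phi(0)+\int(\xi''\phi+1/\phi)$, which is convex in $\phi$. Its derivative in direction $h$ is

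$$
\mathcal D[h]=\xi'(0)h(0)+\int_0^1fh,\qquad f=\xi''-\phi^{-2}.
$$

Varying $\chi$ gives $\mathcal D[1]=0$, and rescaling $\phi$ gives $\mathcal D[\phi]=0$. Adding an atom to $\nu$ at $u$ gives

$$
g(u):=\mathcal D[1-\max(\cdot,u)]=-\int_u^1(q-u)f(q)\,dq\ge0.
$$

Letting $u\uparrow1$ shows that $f(1)\le0$, that is, $\chi^2\xi''(1)\le1$.

Rescaling $\nu$ gives $\int g\,d\nu=0$. Since $g$ is nonnegative and $C^1$, both $g(u)$ and $ug'(u)$ vanish $\nu$-almost everywhere. By Fubini's theorem,

$$
\int_0^1qf\phi'\,dq=-\int\big(ug'(u)-g(u)\big)\,\nu(du)=0.
$$

On the other hand, $f\phi'=(\xi''\phi+1/\phi)'-\xi'''\phi$. Integrating by parts,

$$
0=\xi''(1)\chi+\frac1\chi-\int_0^1\Big(\xi''\phi+q\xi'''\phi+\frac1\phi\Big)dq.
$$

Since $\mathcal D[\phi]=0$, the last integral equals $\xi'(0)\phi(0)+\int(2\xi''+q\xi''')\phi=r_*$. Now (7) gives $s(r_*)=\chi$.

If $\zeta\equiv0$, then $\mathcal D[1]=0$ gives $\chi^2\xi'(1)=1$, so $\xi''(1)\le\xi'(1)$. Conversely, under this inequality the constant $\phi=\xi'(1)^{-1/2}$ has $\mathcal D[1]=0$ and $f\le0$, hence $g\ge0$. It is the minimizer by convexity. ∎

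### A.3 Proof of the limiting hyper-objective

**Lemma 2.** *Let $H^N$ approach a full profile $\xi$, with minimizer $w_0$ and Riemannian Hessian $M$ there. Then $X_p(w_0)/N\to-\gamma_pT_p$ in $L^1$. For each $\mu>0$, $\frac1N\operatorname{tr}(M+\mu I)^{-1}\to s(r_*+\mu)$.*

*Proof.* The function $x\mapsto-\frac1N\min(H^N+xX_p)$ is convex, with subgradient $-X_p(w_0)/N$ at zero. By (S1) and (2), it converges to $\mathcal E(\xi+(2\gamma_px+x^2)q^p)$. Inserting $(\chi,\zeta)$ in (2) bounds this convex limit above by

$$
\mathcal E(\xi)+(\gamma_px+x^2/2)T_p,
$$

with equality at zero. The limit is therefore differentiable at zero, with derivative $\gamma_pT_p$. Now (S3) gives convergence in probability, and (S1) gives uniform integrability. It follows that $r(w_0)\to r_*$. Since $M\succeq0$, (S2) gives the second claim. ∎

*Proof of Proposition 1.* The field $H_\lambda$ contains an independent term $\|\lambda\|\gamma_1\langle g,w\rangle$. Its minimum is concave in $g$, hence differentiable almost everywhere, and differentiability forces a unique minimizer. By Sard's theorem, almost every linear perturbation of a smooth function on $\mathbb S$ is Morse. This gives nondegeneracy.

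Let $V_\tau(\lambda)=\frac1N\min(H_\lambda+\tau\mathcal L_{\rm val})$ and $\Delta_\tau=(V_\tau-V_0)/\tau$. Testing a training minimizer in the tilted problems gives

$$
\Delta_\tau\le\Phi_N\le\Delta_{-\tau}\qquad(\tau>0).
$$

The function $-V_\tau(\lambda)$ is jointly convex. By (S3), it converges locally uniformly to

$$
\mathcal E\big(\|\lambda\|^2\xi+2\tau\langle\lambda,\rho\rangle+\tau^2\xi_{\rm val}\big),
$$

where $\xi_{\rm val}$ is the validation profile. At $\tau=0$, the minimizer in (2) is $(\chi,\zeta)/\|\lambda\|$. As in Lemma 2, the limit is differentiable in $\tau$ at zero, with derivative $\langle\lambda,\theta\rangle/\|\lambda\|$.

The limits of $\Delta_{\pm\tau}$ are thus continuous functions that converge monotonically to $\Phi$ as $\tau\downarrow0$. Dini's theorem and the sandwich finish the proof. ∎

### A.4 The second-order value gap

For a field $H$ with minimizer $w_0$, define

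$$
\Psi_\tau(K)=\frac1{N\tau^2}\max_{w\in\mathbb S}\big\{H(w_0)-H(w)+\tau K(w_0)-\tau K(w)\big\}\ge0.\tag{9}
$$

This is convex in $K$. If $w_\tau$ minimizes $H+\tau K$, then $H(w_\tau)-H(w_0)\le\tau(K(w_0)-K(w_\tau))$. Testing $w_\tau$ in $\Psi_{2\tau}$ therefore gives

$$
0\le H(w_\tau)-H(w_0)\le4N\tau^2\Psi_{2\tau}(K).\tag{10}
$$

The following bound holds for every $N$ and allows $K$ to depend on $H$.

**Lemma 3 (Uniform response bound).** *Let $H,K$ be fields built from a common family, and let $K$ have profile $\eta$. Suppose the degree-one coefficient of the profile of $H+tK$ is at least $\sigma^2>0$ for $|t|\le\tau$. Then $\mathbb E\Psi_\tau(K)\le\eta'(1)/\sigma$.*

*Proof.* First truncate both fields to finitely many degrees. For $\beta>0$, put

$$
H_t=H+tK,\qquad Z_t=\int_{\mathbb S}e^{-\beta H_t},\qquad F(t)=\beta^{-1}\mathbb E\log Z_t.
$$

Let $\langle\cdot\rangle_t$ average over two independent points $w,w'$ with density $e^{-\beta H_t}/Z_t$. Then

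$$
F''(t)=\frac\beta2\,\mathbb E\big\langle(K(w)-K(w'))^2\big\rangle_t.
$$

Fix $w,w'$, and reweight the law of the Gaussian coefficients by $e^{-\beta H_t(w)-\beta H_t(w')}/Z_t^2$. This weight is log-concave, because $\log Z_t$ is convex in the coefficients.

The reflection exchanging $w$ and $w'$ preserves the Gaussian law and the weight, and it changes the sign of $K(w)-K(w')$. So this linear functional has mean zero under the normalized reweighted law. By (S6), its second moment is at most $2N(\eta(1)-\eta(q))$. Integrating over $w,w'$ and using (6),

$$
F''(t)\le\beta N\eta'(1)\,\mathbb E\langle1-q\rangle_t.
$$

Write the linear part of $H_t$ as $\sigma_tg^\top w$, with $\sigma_t\ge\sigma$. Gaussian integration by parts gives

$$
\beta\sigma_tN\,\mathbb E\langle1-q\rangle_t=-\mathbb E\langle g^\top w\rangle_t\le\sqrt N\,\mathbb E\|g\|\le N.
$$

Hence $F(\tau)+F(-\tau)-2F(0)\le N\tau^2\eta'(1)/\sigma$.

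Let $\beta\to\infty$ and then remove the truncation, using (S1). The function $F(t)$ tends to $-\mathbb E\min H_t$. The second difference of this limit equals $N\tau^2\,\mathbb E[\Psi_\tau(K)+\Psi_\tau(-K)]$, and both terms are nonnegative. ∎

**Lemma 4 (Trial step).** *For $\mu>0$ and $0<\tau\le1$,*

$$
\Psi_\tau(K)\ge\frac1{2N}\nabla K^\top(M+\mu I)^{-1}\nabla K-\tau\Gamma,
$$

*where $\Gamma$ does not depend on $\tau$ and is bounded in probability for fixed $\mu$.*

*Proof.* In (9), test the endpoint of the geodesic from $w_0$ with initial vector $v=-\tau(M+\mu I)^{-1}\nabla K$. By (S1), $\|v\|=O_P(\tau\sqrt N)$, and the expression in braces equals

$$
-\tfrac12v^\top Mv-\tau\nabla K^\top v+O_P\big(\|v\|^3/\sqrt N+\tau\|v\|^2\big).
$$

The remainder is $O_P(N\tau^3)$, uniformly in $\tau$. Now use $M\preceq M+\mu I$. ∎

### A.5 Response below the threshold

**Lemma 5.** *Let $H=H^N$ approach a full profile $\xi$. Let $K$ be an independent field with a fixed profile $\eta$, and let $0<\tau=\tau_N=o(N^{-1/2})$. Then*

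$$
\Psi_\tau(K)\to\tfrac12\chi\eta'(1).\tag{11}
$$

*Moreover, any random point $w$ with $H(w)-H(w_0)=O_P(N\tau^2)$ satisfies $\|w-w_0\|=o_P(N\tau)$.*

*Proof.* Put $\psi=\chi\eta'(1)/2$. Below, $X_p'$ is a fresh pure field and $Z$ is a standard normal variable.

*Step 1: lower bound.* Lemmas 2 and 4 and (S4) give $\Psi_\tau(K)\ge\frac12\eta'(1)s(r_*+\mu)-o_P(1)$ for every $\mu>0$. Letting $\mu\downarrow0$ and using Lemma 1, we obtain $\Psi_\tau(K)\ge\psi-o_P(1)$.

*Step 2: the minimizer stays in its valley.* Fix $\epsilon,u>0$. Let $\Omega$ be the event that some $w$ satisfies

$$
\|w-w_0\|\ge\epsilon\sqrt N,\qquad H(w)-H(w_0)\le u.
$$

Set $t=u/\sqrt N$. Condition on a realization of $H$ in $\Omega$, and test such a point in $\Psi_t(X_1')$. The variable $t(X_1'(w_0)-X_1'(w))$ is centered Gaussian with standard deviation at least $u\epsilon$. Since $\Psi_t\ge0$, Lemma 3 gives

$$
\mathbb P(\Omega)\,u\,\mathbb E(\epsilon Z-1)_+\le Nt^2\,\mathbb E\Psi_t(X_1')\le u^2/\gamma_1^N.
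$$

Thus $\mathbb P(\Omega)\le C_\epsilon u$ for large $N$. By (10) and Lemma 3, $\mathbb E[H(w_\tau)-H(w_0)]=O(N\tau^2)\to0$. Since $u$ is arbitrary,

$$
\mathbb P\big(\|w_\tau-w_0\|\ge\epsilon\sqrt N\big)\to0.\tag{12}
$$

*Step 3: comparison with a high-degree field.* Take $\epsilon<1/2$. Let $\Psi^\epsilon_\tau$ denote (9) with the maximum restricted to the cap $\|w-w_0\|\le\epsilon\sqrt N$. Any two points of this cap have $q\ge1-2\epsilon^2$, so

$$
1-q^p\ge p(1-2\epsilon^2)^{p-1}(1-q).
$$

By (6), the increment variances of $K$ on the cap are at most those of $kX_p'$, where

$$
k^2=\frac{\eta'(1)}{p(1-2\epsilon^2)^{p-1}}.
$$

Condition on $H$ and apply (S5). The values of both fields at $w_0$ have conditional mean zero, so

$$
\mathbb E\Psi_\tau^\epsilon(K)\le\mathbb E\Psi^\epsilon_\tau(kX_p')\le\mathbb E\Psi_\tau(kX_p').
$$

The field $H+\tau kX_p'$ has the same law as $H+xX_p$, where $x=\sqrt{(\gamma_p^N)^2+\tau^2k^2}-\gamma_p^N$. Let $\tilde w$ minimize the latter field, which also approaches $\xi$. Since $x/\tau^2\to k^2/(2\gamma_p)$, Lemma 2 gives

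$$
\mathbb E\Psi_\tau(kX_p')=\frac{\mathbb E\min H-\mathbb E\min(H+xX_p)}{N\tau^2}\le-\frac x{\tau^2}\,\frac{\mathbb EX_p(\tilde w)}N\longrightarrow\frac{k^2T_p}2.
$$

Fix $\omega>0$. By (8), we may choose $p$ large and then $\epsilon$ small so that $k^2T_p/2\le\psi+\omega$.

*Step 4: convergence.* By (12), $\Psi_\tau^\epsilon(K)=\Psi_\tau(K)$ with probability tending to one. Step 1 and nonnegativity then give $\mathbb E(\psi-\Psi_\tau^\epsilon(K))_+\to0$. Together with Step 3, this yields

$$
\limsup_N\mathbb E(\Psi_\tau^\epsilon(K)-\psi)_+\le\omega.
$$

By Markov's inequality, $\limsup_N\mathbb P(\Psi_\tau(K)>\psi+\sqrt\omega)\le\sqrt\omega$. This proves (11).

*Step 5: finer localization.* Fix $C,\epsilon>0$. Consider the event that some $w$ has $\|w-w_0\|\ge\epsilon N\tau$ and $H(w)-H(w_0)\le CN\tau^2$. On this event, testing that point gives

$$
\mathbb P\big(\Psi_\tau(X_1')\ge\chi/2+1\mid H\big)\ge\mathbb P(\epsilon Z\ge C+\chi/2+1)>0.
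$$

But $\Psi_\tau(X_1')\to\chi/2$ by (11). The event therefore has vanishing probability, which proves the last claim. ∎

### A.6 Proof of the two-limit theorem

Since $d_\tau(x\lambda)=x^{-1}d_{\tau/x}(\lambda)$ for $x>0$, we may assume $\|\lambda\|=1$. Then $\nabla\Phi=-P\theta$ and $\nabla\Phi^{\rm loc}=-P\theta^{\rm loc}$. Write $H=H_\lambda$, $K=\mathcal L_{\rm val}$ and $\tau=\tau_N$. Assume for now that $\tau>0$.

**The radial component.** By (10) and Lemma 3,

$$
0\le\langle\lambda,d_\tau\rangle\le4\tau\Psi_{2\tau}(K)\to0\quad\text{in }L^1.
$$

It remains to treat a unit vector $b\perp\lambda$. Put $X_{b,p}=\sum_ib_iX_{i,p}$ and $B=\sum_p\gamma_pX_{b,p}$. The field $B$ is independent of $H$, and

$$
\langle b,d_\tau\rangle=\frac{B(w_\tau)-B(w_0)}{N\tau}.
$$

**Parts (a) and (c).** Write $H+\tau K=\sum_p\gamma_p(\tau)Y_p$, with pure fields $Y_p$. This sequence approaches $\xi$. Gaussian regression in each degree gives

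$$
B=\tau\sum_p\beta_pY_p+B^\perp,\qquad \beta_p=\frac{\gamma_p\langle b,c_p\rangle}{\gamma_p(\tau)},
$$

where $B^\perp$ is independent of all the $Y_p$. If $\gamma_p(\tau)=0$, take $\beta_p=0$.

We have $\gamma_p(\tau)\ge\tau|\langle b,c_p\rangle|$ and $\gamma_p\le\gamma_p(\tau)+\tau|\langle\lambda,c_p\rangle|$. Hence $|\beta_p|\le2\|c_p\|$. Also $\beta_p\to\langle b,c_p\rangle$ for each $p$. Now

$$
\langle b,d_\tau\rangle=\sum_p\beta_p\frac{Y_p(w_\tau)}N+\frac{B^\perp(w_\tau)-B(w_0)}{N\tau}.\tag{13}
$$

By Lemma 2 and (S1), the sum converges in $L^1$ to $-\sum_p\langle b,c_p\rangle\gamma_pT_p=-\langle b,\theta\rangle$.

In the last term of (13), each field is independent of the point where it is evaluated. That term therefore has mean zero and $L^2$ norm at most $2\sqrt{\xi(1)}/(\tau\sqrt N)$. This proves (a) and (c).

**Part (b).** Split $K=K_1+K_2$, where $K_1=\sum_p\langle b,c_p\rangle X_{b,p}$. The pair $(B,K_1)$ is independent of $(H,K_2)$. Let $w'$ minimize $H'=H+\tau K_2$. Then $w_\tau$ minimizes $H'+\tau K_1$.

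Apply Lemma 5 with base field $H'$. If $\eta_1$ is the profile of $K_1$, then for every $x\in\mathbb R$,

$$
\Psi_\tau(K_1+xB)\to\frac\chi2\big(\eta_1'(1)+2x\langle b,\rho'(1)\rangle+x^2\xi'(1)\big).
$$

The left side is convex in $x$, with subgradient $(B(w')-B(w_\tau))/(N\tau)$ at zero. By (S3),

$$
\frac{B(w_\tau)-B(w')}{N\tau}\to-\langle b,\theta^{\rm loc}\rangle.\tag{14}
$$

Next, (10) and Lemma 3 give $H(w')-H(w_0)=O_P(N\tau^2)$. Lemma 5 with base field $H$ then gives $\|w'-w_0\|=o_P(N\tau)$. The field $B$ is independent of both points. By (6), $B(w')-B(w_0)$ is conditionally centered Gaussian with variance at most $\xi'(1)\|w'-w_0\|^2$, so it is $o_P(N\tau)$. Together with (14), this proves (b) for positive tilts.

Finally, by (5) we can choose deterministic tilts $0<\tau_N\le1/N$ with $\mathbb P(\|d_{\tau_N}-d_0\|>1/N)\le1/N$. Thus $d_0$ has the same limit. ∎

### A.7 Proofs of the corollaries

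*Proof of Corollary 1.* Part (a) follows from Lemma 1 and (3). For (b), take $\rho(q)=uq+vq^2$. Any $u,v\in\mathbb R^m$ are possible, since $\gamma_1,\gamma_2>0$. Then

$$
\theta=T_1u+T_2v,\qquad\theta^{\rm loc}=\chi u+2\chi v.
$$

In each coordinate, the determinant of this system is $2\chi\int_0^1(1-q)\zeta(q)\,dq$. It is positive by Lemma 1. ∎

*Proof of Corollary 2.* Let $v$ be the relevant limiting gradient, and put $\bar\lambda_t=\lambda^t+\delta z_t$. Given the landscape and the past, $\bar\lambda_t$ has density at most $1/\operatorname{vol}(\delta\mathbb B)$ on $\Lambda+\delta\mathbb B$. Hence

$$
\mathbb P\big(\|d_\tau(\bar\lambda_t)-v(\bar\lambda_t)\|>\epsilon\big)\le\frac1{\operatorname{vol}(\delta\mathbb B)}\int_{\Lambda+\delta\mathbb B}\mathbb P\big(\|d_\tau(\lambda)-v(\lambda)\|>\epsilon\big)\,d\lambda.
$$

The right side tends to zero by Theorem 1 and dominated convergence. The map $v$ is Lipschitz on this set and the projection is nonexpansive, so induction on $t$ finishes the proof. ∎

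### A.8 Proof of the theorem for other solvers

Write $H_\lambda=\sum_p\gamma_pX_p$.

(a) The validation loss is $\sum_p\langle\lambda,c_p\rangle X_p$ plus a field independent of $w_0$, whose value at $w_0$ is $O_P(\sqrt N)$. Regularity and (S1) give the first limit. Identity (13) and the bound on its last term used no optimality. By regularity, the sum in (13) now converges to $-\sum_pe_p\langle b,c_p\rangle$. This gives the second limit.

(b) For a unit vector $b\perp\lambda$, use $B,K_1,K_2$ from Section A.6. The pair $(B,K_1)$ is independent of $(w_0,A,K_2)$. Apply (S4) to $\nabla B^\top A\nabla K_1$ and to $\nabla B^\top A\nabla K_2$.

(c) Regularity gives $r(w_0)\to r:=\sum_pp\gamma_pe_p$. Since $M\succeq0$, (S2) forces $r\ge2\sqrt{\xi''(1)}$ and gives $\frac1N\operatorname{tr}(M+\mu I)^{-1}\to s(r+\mu)$. Also $\langle\lambda,h_\mu\rangle=0$, because $w_0$ is a critical point.

For the stated validation loss, $\rho'(1)=(\xi'(1)+\xi''(1))a$ and $\nabla\Phi^{\mathsf A}=-rPa$. By (b) and (7), the iterated limit is $\kappa\nabla\Phi^{\mathsf A}$, with

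$$
\kappa=\frac{s(r)^2\,(\xi'(1)+\xi''(1))}{1+s(r)^2\,\xi''(1)}.
$$

This expression increases with $s(r)^2$, and $s(r)^2\le1/\xi''(1)$. ∎

### A.9 Proof of the theorem for dependent sources

Let $E(\lambda)=\mathcal E(\xi_\lambda)$. This function is convex. At each point of $U$, (2) bounds it above by a quadratic that touches it there, so it is $C^1$ on $U$. By (S3), $\mathcal L(w_0)/N\to-\nabla E(\lambda)$. The sandwich in Section A.3 gives $\Phi_N\to\Phi=-\langle a,\nabla E\rangle$ locally uniformly. For small fixed $\tau>0$,

$$
d_\tau\to-\frac{\nabla E(\lambda+\tau a)-\nabla E(\lambda)}\tau.
$$

By Alexandrov's theorem, $\nabla E$ has a symmetric derivative at almost every $\lambda$. At such a point, the right side tends to $\nabla\Phi(\lambda)$ as $\tau\downarrow0$.

Fix such a point. Write $K=\mathcal L_{\rm val}=K^\parallel+K^\perp$, where $K^\parallel$ is the conditional expectation in the statement. The field $K^\perp$ is independent of $(H_\lambda,K^\parallel)$ and has profile $\eta=\eta_\lambda$. A second-order expansion of $E$ gives

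$$
\lim_{t\downarrow0}\lim_N2\Psi_t(K)=-\langle a,\nabla\Phi(\lambda)\rangle.\tag{15}
$$

The field $H_\lambda+tK^\parallel$ has profile $\xi_{\lambda+ta}-t^2\eta$, and $K^\perp(w_0)/N\to0$. Let $\mathcal T_t$ be the functional $\mathcal T$ associated with $\xi_{\lambda+ta}$. Inserting the minimizer for that profile in (2) gives

$$
\lim_N2\big(\Psi_t(K)-\Psi_t(K^\parallel)\big)=\frac{2}{t^2}\big(\mathcal E(\xi_{\lambda+ta})-\mathcal E(\xi_{\lambda+ta}-t^2\eta)\big)\ge\mathcal T_t(\eta).\tag{16}
$$

The proof of Lemma 2 identifies $\gamma_pT_p$ as the derivative of a convex function. By (S1), these convex functions converge pointwise as $t\to0$. Hence $\mathcal T_t(q^p)\to T_p$, and Fatou's lemma gives $\liminf_{t\downarrow0}\mathcal T_t(\eta)\ge\mathcal T(\eta)$.

Finally, (S4) and Lemmas 1, 2 and 4 give

$$
\begin{aligned}
-\langle a,h_\mu\rangle&=\frac1N(\nabla K^\parallel)^\top(M+\mu I)^{-1}\nabla K^\parallel+s(r_*+\mu)\,\eta'(1)+o_P(1)\\
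&\le2\Psi_t(K^\parallel)+2t\Gamma+\chi\eta'(1)+o_P(1).
\end{aligned}
$$

Let $N\to\infty$ and then $t\downarrow0$. By (15) and (16),

$$
\langle a,h_\mu-\nabla\Phi(\lambda)\rangle\ge\mathcal T(\eta)-\chi\eta'(1)-o_P(1)=\int_0^1\eta'\zeta_\lambda-o_P(1).
$$

If $\eta\ne0$, then $\eta'>0$ on $(0,1)$, so the positivity claim follows from Lemma 1. ∎
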